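# Graph-based change-point detection for data with long-range dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests are calibrated by permutation, which is usually justified by independence. We show that this calibration survives serial dependence, including long memory. Suppose that the observations, in an arbitrary space, are independent given a latent process with Hurst index $H$, in a sense that covers functions of Gaussian processes with spectral density bounded below. If $H<3/4$, the ordinary permutation test based on the weighted edge-count scan is asymptotically exact for every similarity graph of bounded degree. No block length, long-run variance or memory parameter is needed. More generally, the test is exact for graphs with balanced degrees and $o(n^{4-4H})$ edges. For nearest neighbor graphs on fractional Gaussian noise, this threshold is sharp: above it, the type I error tends to one. Just below it, the test detects mean shifts at the optimal rate $n^{H-1}$.

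## 1 Introduction

Given observations $y_1,\dots,y_n$, the change-point problem asks whether their distribution changes at some time. When the observations are vectors or networks, one can join similar observations by edges and look for a time that few edges cross. This approach goes back to Friedman and Rafsky (1979) and was developed for change-points by Chen and Zhang (2015) and Chu and Chen (2019). Its null distribution comes from permuting the observations, so its theory assumes that they are exchangeable.

Chen (2019) observed in simulations that autocorrelation inflates the type I error, and proposed to permute blocks instead. The limit theorem in that paper concerns the block permutation distribution rather than the sampling distribution of the statistic. Long-range dependence was left open. Ghoshal et al. (2026) control the level of a Hamiltonian path scan by applying it to subsequences that are nearly independent. Outside the graph-based family, Zhang, Zhu and Shao (2026) treat weakly dependent objects by self-normalization. To our knowledge, no null distribution of a graph-based scan has been obtained under long memory.

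For scalar sequences, long memory is well studied. It changes the normalization and the limit of CUSUM and rank statistics as soon as $H>1/2$ (Horváth and Kokoszka, 1997; Dehling, Rooch and Taqqu, 2013), and self-normalized limits still depend on $H$ (Shao, 2011). Kernel smoothers are less sensitive. With a small bandwidth they can behave as if the data were independent, an effect known as whitening by windowing (Hart, 1996; Csörgő and Mielniczuk, 1999; Neumann and Paparoditis, 2000). Those results concern explicit sums of local kernels. In a minimum spanning tree or a minimum distance pairing, each edge can depend on the whole sample.

In this work, we prove that the weighted edge-count scan has the same limit for a large class of dependent sequences as for independent ones. The rule that builds the graph is arbitrary, apart from one spectral condition. It need not be local or stable, or come from a distance. We also show that the condition is sharp, and that it leaves room for the optimal detection rate.

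The proof conditions on the unordered sample and studies the times attached to its points. An entropy inequality shows that the process of these times is close to a martingale. The inequality is in the spirit of Radhakrishnan (1997), Anari and Rezaei (2019) and Alimohammadi et al. (2021); related bounds for shuffled independent samples are due to Han and Niles-Weed (2024). The resulting error is too large to be ignored directly. We remove its effect by splitting the sequence into two conditionally independent halves, which makes the statistic bilinear. This step borrows from two-source randomness extraction (Chor and Goldreich, 1988) and from decoupling (de la Peña and Montgomery-Smith, 1995).

Section 2 reviews the scan statistic, and Section 3 describes the dependence that we allow. Section 4 gives the null distribution, and Section 5 treats sharpness and power. Section 6 discusses the choice of the graph and the scope of the results. The longer proofs are in the appendix.

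## 2 A brief review of the edge-count scan

The observations lie in a standard Borel space, which may depend on $n$. A *similarity graph* $G$ is a simple graph on $\{1,\dots,n\}$ that is a measurable function of the observations, such that reordering the observations relabels the graph accordingly. Examples are the minimum spanning tree (MST), the minimum distance pairing (Rosenbaum, 2005), and the $k$-nearest neighbor ($k$-NN) graph, which joins two observations when either is among the $k$ nearest to the other. Ties can be broken by attaching independent uniform variables to the observations. We write $|G|$ for the number of edges, $d_i$ for the degrees, and $\Delta=\max_i d_i$.

Let $R_1(t)$ and $R_2(t)$ count the edges within $\{1,\dots,t\}$ and within $\{t+1,\dots,n\}$. The weighted edge count (Chen, Chen and Su, 2018; Chu and Chen, 2019) and its standardized version are

$$R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad Z(t)=\frac{R_w(t)-\mathsf E_{\rm P}R_w(t)}{\sqrt{\mathsf{Var}_{\rm P}R_w(t)}}.$$

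The subscript P refers to a uniformly random permutation of the observations. Fix $\epsilon\in(0,1/2)$, and let $n_0=[\epsilon n]$ and $n_1=[(1-\epsilon)n]$. The scan statistic is $\max_{n_0\le t\le n_1}Z(t)$. We denote its permutation $p$-value by $\hat p_n$.

Let $\tilde A$ be the matrix with zero diagonal and off-diagonal entries

$$\tilde A_{ij}=I_{(i,j)\in G}-\frac{d_i+d_j}{n-2}+\frac{2|G|}{(n-1)(n-2)}.$$

Its rows sum to zero. Put $A=\tilde A/\|\tilde A\|_F$ and $\gamma_n=\|A\|_{\rm op}$, with the convention that $\gamma_n=1$ and $Z=0$ if $\tilde A=0$. Direct calculation gives $\sum_{i,j\le t}\tilde A_{ij}=2(R_w(t)-\mathsf E_{\rm P}R_w(t))$. With $\xi_i(t)=I_{i\le t}-t/n$, this leads to

$$Z(t)=Q(t)\left\{\frac{2t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\right\}^{-1/2},\qquad Q(t)=\xi(t)^TA\,\xi(t).\tag{2.1}$$

For independent and identically distributed data, Wu et al. (2026) use a martingale representation of $Q$ to obtain a Gaussian limit whenever $\gamma_n\to0$.

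Let $\lambda_G$ be the largest eigenvalue of the adjacency matrix. The definition of $\tilde A$ gives $\|\tilde A\|_{\rm op}\le C\lambda_G$. Also, $\|\tilde A\|_F^2=2\sum_{(i,j)\in G}\tilde A_{ij}$, which lies between $2|G|(1-2\Delta/(n-2))$ and $2|G|$. Hence, for $n\ge 6$ and $\Delta\le n/4$,

$$\gamma_n\le C\lambda_G/\sqrt{|G|}\le C\Delta/\sqrt{|G|}.\tag{2.2}$$

**Remark 2.1.** Chen and Zhang (2015) and Chen (2019) use the number $R_G(t)$ of edges that cross $t$. It satisfies

$$R_G(t)-\mathsf E_{\rm P}R_G(t)=-\|\tilde A\|_F\,Q(t)+\frac{n-2t}{n-2}\sum_{i\le t}\Big(d_i-\frac{2|G|}{n}\Big).$$

So $Z(t)$ equals the statistic of Chen and Zhang (2015) for regular graphs, such as pairings, and at $t=n/2$ for every graph.

## 3 A latent state framework for dependent data

### 3.1 Conditions on the sequence

Let $P$ be a probability measure, typically the common marginal distribution, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. Everything in the next two conditions may depend on $n$, except for $H\in(1/2,1)$.

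**Condition 1.** There is a random element $W$ such that, given $W$, the observations $y_1,\dots,y_n$ are independent, with densities $p_1,\dots,p_n$ with respect to $P$.

**Condition 2.** There are $a_n\ge1$ and $b_n\ge0$ such that, for every interval $I\subset\{1,\dots,n\}$,

$$\mathsf E\Big\|\sum_{s\in I}(p_s-1)\Big\|_P^2\le a_n|I|+b_n|I|^{2H}.$$

Condition 2 is the usual growth of the variance of partial sums at Hurst index $H$. Short memory corresponds to $b_n=0$. Neither mixing nor stationarity is assumed. The dependence enters our results only through

$$\kappa_n=a_n\log^3n+b_nn^{2H-1}.$$

### 3.2 Examples

Suppose that $(X_t)$ satisfies the two conditions. Let $y_t=\Phi(X_t,\eta_t)$, where $\Phi$ is any measurable map and the $\eta_t$ are i.i.d. and independent of $(W,X)$. Then $(y_t)$ satisfies the conditions with the same constants, because conditional expectation is a contraction in $L^2$. Each example below therefore extends to vectors of any dimension, and to networks of any size, that are driven by $X_t$.

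*Switching regimes.* Let $(X_t)$ be stationary on a fixed finite set, and take $W=(X_t)$. Condition 2 holds with bounded constants if the time spent in each state during $I$ has variance $O(|I|^{2H})$.

*Sampled Markov processes.* Let $(X_t)_{t\in\mathbb R}$ be a stationary Markov process whose transition density over time $1/2$, relative to $P$, is bounded above and away from zero. Take $W=(X_{t+1/2})_{t\in\mathbb Z}$. Then $p_t$ is a bounded function of two consecutive states of a geometrically mixing chain. So $a_n=O(1)$ and $b_n=0$.

*Gaussian processes.* Here the latent state is obtained by splitting off white noise. We normalize spectral densities so that standard white noise has density $I_d$.

**Proposition 3.1.** *Let $(X_t)$ be a centered stationary Gaussian process in $\mathbb R^d$ with autocovariances $\Gamma_j$, where $\Gamma_0=I_d$. Suppose that its spectral density is at least $\theta I_d$ for some $\theta\in(0,1)$. Then Condition 1 holds with $P=\mathcal N(0,I_d)$, and*

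$$\mathsf E\Big\|\sum_{s\in I}(p_s-1)\Big\|_P^2\le d\,\theta^{-d-1}|I|\sum_{|j|<|I|}\|\Gamma_j\|_{\rm op}.$$

*Proof.* In distribution, $X_t=W_t+\sqrt\theta\,\varepsilon_t$, where $W$ is a stationary Gaussian process and $\varepsilon$ is independent standard white noise. Let $R=\mathsf{Cov}(W_t,W_s)$, so that $\|R\|_{\rm op}\le\min(1-\theta,\|\Gamma_{t-s}\|_{\rm op})$. The function $\mathsf E\,p_s(y)p_t(y')$ is the density, relative to $P\otimes P$, of a Gaussian pair with standard marginals and cross-covariance $R$. This holds also for $s=t$. Writing $\phi$ for the $\mathcal N(0,I_d-RR^T)$ density, we obtain

$$\mathsf E\int p_sp_t\,dP=\int\phi(y-Ry)\,dy=\frac1{\det(I_d-R)}.\tag{3.1}$$

This differs from one by at most $(1-\|R\|_{\rm op})^{-d}-1\le d\,\theta^{-d-1}\|R\|_{\rm op}$. Now sum over $s,t\in I$. ∎

The proposition covers invertible Gaussian ARMA models, their long-memory fractionally integrated versions, and fractional Gaussian noise with $H>1/2$.

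## 4 Asymptotic null distribution

The only assumption on the graph is the following.

**Condition 3.** $\gamma_n\kappa_n\to0$ in probability.

**Theorem 4.1.** *Under Conditions 1–3, the sampling distribution of $\{Z([nu]):\epsilon\le u\le1-\epsilon\}$ converges weakly in $D[\epsilon,1-\epsilon]$ to that of the centered continuous Gaussian process $Z^\star$ with*

$$\mathsf{Cov}(Z^\star(u),Z^\star(v))=\frac{u(1-v)}{v(1-u)},\qquad u\le v.$$

*The permutation distribution has the same limit in probability, and $\hat p_n$ is asymptotically uniform on $(0,1)$.*

The proof is in Appendix A.1. Combining the theorem with (2.2), and with the bound $\lambda_G\le2\sqrt\Delta$ for trees, gives the following.

**Corollary 4.2.** *Suppose that Conditions 1 and 2 hold with bounded $a_n$ and $b_n$. Then $\hat p_n$ is asymptotically uniform in each of these cases:*

1. *$H<3/4$, the degrees are bounded, and $|G|\ge cn$ for some $c>0$;*
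2. *$G$ is a spanning tree and $\Delta=o_P(n^{3-4H})$;*
3. *$1\le\Delta\le C|G|/n$ and $|G|=o_P(n^{4-4H})$.*

The first case includes pairings in any metric space. It also includes the Euclidean MST and $k$-NN graph in a fixed dimension, for continuous data and fixed $k$.

Theorem 4.1 is asymptotic and does not contradict the inflation that Chen (2019) observed for $n=200$ and $d=10$. For autoregressive data, the next result shows that the dimension determines whether such inflation persists.

**Corollary 4.3.** *Let $y_t\in\mathbb R^d$ have independent stationary Gaussian AR(1) coordinates with unit variance and fixed coefficient $\rho\in(0,1)$. Let $n$ be even and $G$ the minimum distance pairing. If $d\le c\log n$ with $2c\log\frac{1+\rho}{1-\rho}<1$, then $\hat p_n$ is asymptotically uniform. If $d/\log n\to\infty$, then $\hat p_n\to0$ in probability.*

*Proof.* Here $\gamma_n=O(n^{-1/2})$. In the first case, Proposition 3.1 with $\theta=(1-\rho)/(1+\rho)$ gives $\kappa_n=o(\sqrt n)$.

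In the second case, chi-squared tail bounds give $\|y_s-y_t\|^2=2d(1-\rho^{|s-t|})(1+o_P(1))$ uniformly in $s\ne t$. Comparison with the pairing $(1,2),(3,4),\dots$ shows that all but $o_P(n)$ edges of $G$ join consecutive times. Thus $R_G(n/2)=o_P(n)$. Its permutation mean is asymptotic to $n/4$ and its permutation variance is $O(n)$, so $Z(n/2)\to\infty$. The permutation distribution of the scan stays tight by Step 6 of Appendix A.1. ∎

## 5 Sharpness and power

We first show that a graph with about $nk$ edges detects a difference of order larger than $(nk)^{-1/4}$ between two segments. The difference may come from a change-point or from a slow fluctuation of the latent process. Let $t/n\to u\in(\epsilon,1-\epsilon)$, and put

$$g_1=\frac1t\sum_{s\le t}(p_s-1),\qquad g_2=\frac1{n-t}\sum_{s>t}(p_s-1).$$

**Theorem 5.1.** *Let Condition 1 hold for a fixed $P$ with a Lebesgue density on $\mathbb R^d$. Let $G$ be the Euclidean $k$-NN graph, or the MST, in which case set $k=1$. Suppose that $\mathsf E\|p_s-1\|_P^2\le a_n$ for all $s$, where $a_n\ge1$ and $a_n\sqrt{k/n}\,\log^3n\to0$. Let $\delta_n\to0$ be such that $g_1/\delta_n$ and $g_2/\delta_n$ are tight in $L^2(P)$, and $\delta_n/\|g_1-g_2\|_P=O_P(1)$. If $nk\delta_n^4\to\infty$, then $Z(t)\to\infty$ and $\hat p_n\to0$ in probability.*

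The proof is in Appendix A.2. Together, Theorems 4.1 and 5.1 locate the threshold in the standard model of long memory.

Let $X_1,\dots,X_N\in\mathbb R^d$, with $d$ fixed, have independent coordinates, each a unit-variance fractional Gaussian noise with Hurst index $H\in(1/2,1)$. A vector $\mu=\mu_N$ is added after time $\tau$, where $\tau/N\to u\in(\epsilon,1-\epsilon)$. To allow fewer than $N$ edges, we keep every $L$th observation:

$$y_s=X_{sL}+\mu I_{sL>\tau},\qquad s=1,\dots,n=[N/L].$$

The choice $L=1$ keeps the whole sequence.

**Theorem 5.2.** *Let $n\to\infty$, and let $G$ be the $k$-NN graph with $1\le k\le n/\log^7n$.*

1. *If $\mu=0$ and $nk/N^{4-4H}\to0$, then $\hat p_n$ is asymptotically uniform.*
2. *If $\mu=0$ and $nk/N^{4-4H}\to\infty$, then $\hat p_n\to0$ in probability.*
3. *If $nk/N^{4-4H}\to0$, $\mu\to0$ and $nk\|\mu\|^4\to\infty$, then $\hat p_n\to0$ in probability.*
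4. *If $\|\mu\|=o(N^{H-1})$, then the power of any test based on all $N$ observations exceeds its level by at most $o(1)$.*

The proof is in Appendix A.3. Part 4 is the familiar long-memory rate, and is included for comparison.

**Remark 5.3.** For $L=1$ and fixed $k$, the type I error tends to the nominal level if $H<3/4$ and to one if $H>3/4$. Moreover, if $\mu\to0$ and $\|\mu\|/N^{H-1}\to\infty$, however slowly, we can choose $\|\mu\|^{-4}\ll nk\ll N^{4-4H}$. The ordinary permutation test is then both asymptotically exact and consistent.

## 6 Discussion

### 6.1 Choice of the graph

Within this framework, the size of the graph takes over the role of a block length. Only an upper bound $H_0$ on the Hurst index is needed, since Condition 2 becomes weaker as $H$ grows. If $H_0<3/4$, all observations can be used, with $k=o(n^{3-4H_0})$. If $H_0\ge3/4$, Theorem 5.2 suggests taking $k=1$ and keeping $o(N^{4-4H_0})$ equally spaced observations.

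### 6.2 Scope of the results

Weak dependence alone cannot replace Conditions 1 and 2 in a theorem about all graphs. If $y_t=(\eta_t,\eta_{t+1})$ with $\eta_t$ i.i.d. uniform, the sequence is 1-dependent, but the unordered sample reveals the time order. The path $1,2,\dots,n$ is then a similarity graph, and the test rejects for all large $n$.

For graphs with unequal degrees, the unweighted count contains a CUSUM of the degrees (Remark 2.1). Our results do not cover that term. We also have not obtained a rate of convergence, or the limit when $nk$ is of exact order $N^{4-4H}$.

## Appendix A: Proofs for theorems

We drop the subscript $n$ from $a_n,b_n,\gamma_n,\kappa_n$ and $\delta_n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Maxima over $t$ are taken over $0\le t\le n_1$.

### A.1 Proof of Theorem 4.1

We begin with one sample of independent observations. Fix $U\subset\{1,\dots,n\}$ of size $m$. Let $y_s$, $s\in U$, be independent with densities $p_s\in L^2(P)$. Put

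$$m_s=|\{s'\in U:s'\ge s\}|,\qquad S_s=\sum_{s'\in U,\,s'\ge s}p_{s'},\qquad \bar F_t=S_{t+1}/S_1,$$

with $0/0=0$, and assume that $m_{n_1+1}\ge\epsilon m/2>0$. Define

$$\varphi(y)=\max_{s\in U}\frac{(S_s(y)-m_s)^2}{m_s}.$$

Let $\varphi_0(y)$ be the same maximum restricted to those $s$ with $|S_s(y)-m_s|>m_s/2$, and zero if there is no such $s$. Set

$$K=\sum_{s\in U}\frac{\|p_s\|_P^2}{m_s}+\int\varphi_0\,dP.$$

Call $y$ *regular* if $|S_s(y)-m_s|\le m_s/2$ for all $s\le n_1+1$. For regular $y$ and $t\le n_1$, we have $\bar F_t(y)\ge\epsilon/6$.

List the observations in a uniformly random order as $x=(x_1,\dots,x_m)$, and let $T_i\in U$ be the time of $x_i$. Let $\mathcal F_t$ be generated by $x$ and the events $\{T_i=s\}$ for $i\le m$ and $s\le t$. For $s\in U$, put $\nu_s(i)=\mathsf P(T_i=s\mid\mathcal F_{s-1})$. For $t\le n_1$, define the martingales

$$M_i(t)=\sum_{s\in U,\,s\le t}w_s(i)\{I_{T_i=s}-\nu_s(i)\},\qquad w_s(i)=\frac{I_{x_i\text{ regular}}}{\bar F_s(x_i)}\le\frac6\epsilon.$$

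Define the errors $e_i(t)$ by

$$I_{T_i\le t}=1-\bar F_t(x_i)+\bar F_t(x_i)M_i(t)+e_i(t).\tag{A.1}$$

We use three lemmas, which are proved at the end of this subsection.

**Lemma A.1.** *With $C$ depending only on $\epsilon$,*

$$\mathsf E\Big[\sum_i\max_te_i(t)^2+\sum_iI_{x_i\text{ not regular}}+\sum_{s\in U}\|\nu_s\|^2\Big]\le CK,$$

$$\mathsf E\sum_i\max_t\Big(\bar F_t(x_i)-\frac{m_{t+1}}m\Big)^2\le C\int\varphi\,dP.$$

**Lemma A.2.** *(i) For any $\mathcal F_0$-measurable vector $v$, we have $\mathsf E[\max_t(v^TM(t))^2\mid\mathcal F_0]\le C\|v\|^2$.*

*(ii) Given at most $n^2$ such vectors, with probability at least $1-C/n$ they all satisfy $\max_t|v^TM(t)|\le C\|v\|\log n$.*

**Lemma A.3.** *Let $U$ contain each index independently with probability $1/2$. Let $\zeta_s$ be random elements of $L^2(P)$ such that $\mathsf E\|\sum_{s\in I\cap U}\zeta_s\|_P^2\le a|I|+b|I|^{2H}$ for all intervals $I$. Then*

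$$\int\max_{s\in U}\frac1{m_s}\Big(\sum_{s'\in U,\,s'\ge s}\zeta_{s'}\Big)^2dP=O_P(a\log^3n+bn^{2H-1}).$$

**Step 1: Splitting the sequence.** Let $\sigma_1,\dots,\sigma_n$ be independent random signs, independent of $(W,y)$. Put $U=\{s:\sigma_s=1\}$ and $V=\{s:\sigma_s=-1\}$. Given $(W,\sigma)$, apply the construction above to $U$ and to $V$, with independent random orders. Superscripts distinguish the two halves. The assumption on $m_{n_1+1}$ fails only on a $\sigma$-measurable event of vanishing probability, on which we set the martingales to zero.

Let $D_{ij}=A_{T_i^U,T_j^V}$. Since $G$ is a similarity graph, $D$ is a function of $(x^U,x^V)$ alone. It satisfies $\|D\|_{\rm op}\le\gamma$ and $\|D\|_F\le1$. Given $(W,\sigma)$, the pairs $(x^U,T^U)$ and $(x^V,T^V)$ are independent. Therefore Lemma A.2 applies to $M^U$ with vectors that depend on $x^U$, $x^V$ and all of $T^V$. The same holds with $U$ and $V$ exchanged.

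Write $\xi_i^U(t)=I_{T_i^U\le t}-t/n$, and define $\xi^V$ likewise. Then

$$Q(t)-Q_\sigma(t)=4\,\xi^U(t)^TD\,\xi^V(t),\qquad Q_\sigma(t)=\sum_{s,s'}A_{ss'}\sigma_s\sigma_{s'}\xi_s(t)\xi_{s'}(t).\tag{A.2}$$

**Step 2: Reduction to a martingale.** Averaging over the signs gives

$$\mathsf E\Big\|\sum_{s\in I\cap U}(p_s-1)\Big\|_P^2=\frac14\mathsf E\Big\|\sum_{s\in I}(p_s-1)\Big\|_P^2+\frac14\sum_{s\in I}\mathsf E\|p_s-1\|_P^2\le a|I|+b|I|^{2H}.$$

By Lemma A.3, $\int\varphi\,dP=O_P(\kappa)$. The strong law of large numbers, applied to the signs in reverse order, gives

$$\max_{s\in U}\,(n-s+1)/m_s=O_P(1).\tag{A.3}$$

Since $\mathsf E\|p_s\|_P^2\le1+a+b$, it follows that $K=O_P(\kappa)$. We also have $\max_t|m_{t+1}/m-(1-t/n)|=O_P(n^{-1/2})$.

In either half, let $r(t)=\xi(t)-(1-t/n)M(t)$. By (A.1),

$$r_i(t)=e_i(t)+\{1-t/n-\bar F_t(x_i)\}\{1-M_i(t)\}.$$

Lemma A.1 and Lemma A.2(i) now give

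$$\sum_i\max_tr_i(t)^2+\sum_i\max_t\Big(w_t(i)-\frac1{1-t/n}\Big)^2+\sum_s\|\nu_s\|^2=O_P(\kappa).\tag{A.4}$$

Put $B(t)=M^U(t)^TDM^V(t)$, and expand the bilinear form in (A.2). The term $r^U(t)^TDr^V(t)$ is $O_P(\gamma\kappa)$ uniformly in $t$. For the two mixed terms, apply Lemma A.2(ii) to the vectors $Dr^V(t)$ and $D^Tr^U(t)$. This shows that they are uniformly $O_P(\gamma\sqrt\kappa\log n)$. As $\kappa\ge\log^3n$, Condition 3 yields

$$\max_t\big|Q(t)-Q_\sigma(t)-4(1-t/n)^2B(t)\big|=o_P(1).\tag{A.5}$$

**Step 3: A law of large numbers.** Let $f=f_n$ be a deterministic function on $\{1,\dots,n\}$ that is constant on $\{n_1+1,\dots,n\}$. Suppose that its supremum norm and total variation are at most $C$, and let $\bar f$ be its average. We claim that

$$\sum_{s,s'}A_{ss'}^2f(s)f(s')=4\sum_{i,j}D_{ij}^2f(T_i^U)f(T_j^V)+o_P(1)=\bar f^{\,2}+o_P(1).\tag{A.6}$$

The difference between the first two expressions is $\sum A_{ss'}^2\sigma_s\sigma_{s'}f(s)f(s')$. Given the data, its second moment is at most $C\sum A_{ss'}^4\le C\gamma^2$. This proves the first equality. Taking $f=1$ gives $4\|D\|_F^2=1+o_P(1)$.

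For the second equality, summation by parts gives

$$f(T_i^U)-\bar f=\sum_{1\le t\le n_1}\{f(t)-f(t+1)\}\,\xi_i^U(t).$$

Let $v_i=\sum_jD_{ij}^2f(T_j^V)$. The rows of $D$ have norm at most $\gamma$, so $\|v\|\le C\gamma$. By Lemma A.2(i) and (A.4), $\max_t|v^T\xi^U(t)|=O_P(\gamma\sqrt\kappa)=o_P(1)$. Thus $f(T_i^U)$ can be replaced by $\bar f$. The same argument then replaces $f(T_j^V)$ by $\bar f$, which proves (A.6).

**Step 4: The limit of $B$.** At each time only one half moves, so $B$ is a martingale in the joint filtration. We use the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). It states that if the expected largest jump tends to zero, and the quadratic variation converges in probability at each time to a continuous deterministic function, then the martingale converges to Brownian motion run on that clock.

Let $z(s)=DM^V(s)$. If $s=T_i^U$, the increment of $B$ at $s$ is

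$$w_s^U(i)z_i(s)-\sum_l\nu_s^U(l)w_s^U(l)z_l(s).\tag{A.7}$$

Its absolute value is at most $C\max_{l,s}|z_l(s)|$. By Lemma A.2, this maximum is $O_P(\gamma\log n)$ and has second moment at most $C\,\mathsf E\|D\|_F^2\le C$. The times in $V$ are symmetric, so the expected largest jump tends to zero.

Fix $t=[nu]$ with $u\le1-\epsilon$. By Lemma A.2(ii) and (A.4), the squares of the second terms in (A.7) sum to $O_P(\gamma^2\kappa\log^2n)=o_P(1)$.

For the first terms, put $c_i=w_{T_i}(i)^2$ if $T_i\le t$ and $c_i=0$ otherwise, in either half. Let $D_i$ be the $i$th row of $D$, and put

$$\Omega_s=\sum_{i:\,T_i^U>s}c_i^UD_i^TD_i,\qquad \beta_s=M^V(s)-M^V(s-1).$$

Expanding each square over the increments of $M^V$ gives

$$\sum_{i:\,T_i^U\le t}c_i^Uz_i(T_i^U)^2=2\sum_{s\in V,\,s\le t}M^V(s-1)^T\Omega_s\beta_s+\sum_{s\in V,\,s\le t}\beta_s^T\Omega_s\beta_s.\tag{A.8}$$

We have $0\preceq\Omega_s\preceq CD^TD$. Hence the $j$th row of $\Omega_s$ has squared norm at most $\|\Omega_s\|_{\rm op}(\Omega_s)_{jj}\le C\gamma^2(D^TD)_{jj}$.

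Given $T^U$, the first sum on the right of (A.8) is a sum of martingale differences. By Lemma A.2(ii), with probability tending to one its predictable variation is at most

$$C\sum_{s,j}\nu_s^V(j)\{\Omega_sM^V(s-1)\}_j^2\le C\gamma^2\log^2n\sum_j(D^TD)_{jj}\sum_s\nu_s^V(j).$$

The sum $\sum_s\nu_s^V(j)$ has conditional mean at most one, so this bound is $o_P(1)$. Hence the first sum in (A.8) is $o_P(1)$.

In the second sum, drop the compensator $(w_s^V(j)\nu_s^V(j))_j$ from $\beta_s$. By Minkowski's inequality and (A.4), this changes the square root of the sum by $O_P(\gamma\sqrt\kappa)$. What remains is the bounded quantity $\sum_{i,j}D_{ij}^2c_i^Uc_j^VI_{T_j^V<T_i^U}$. Adding the symmetric contribution of the times in $V$, we find that the quadratic variation is

$$[B](t)=\sum_{i,j}D_{ij}^2c_i^Uc_j^V+o_P(1).$$

Let $f(s)=(1-s/n)^{-2}$ for $s\le t$, and $f(s)=0$ otherwise. By (A.4) and the Cauchy–Schwarz inequality, replacing $c_i$ by $f(T_i)$ in both halves costs $O_P(\gamma\sqrt\kappa)$. Since $\bar f\to u/(1-u)$, (A.6) gives $[B]([nu])\to u^2/\{4(1-u)^2\}$ in probability.

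By the central limit theorem and (A.5), $(Q-Q_\sigma)([nu])$ therefore converges weakly to a centered continuous Gaussian process with covariance $4u^2(1-v)^2$ for $u\le v$.

**Step 5: Removing the signs.** Let $Y$ be a fixed linear combination of finitely many values $Q([nu_l])$, and let $Y_\sigma$ be the same combination of the $Q_\sigma([nu_l])$. Let $v_0$ be the variance of this combination under the covariance function $2u^2(1-v)^2$.

Given the data, $Y_\sigma$ is a quadratic form in independent signs, whose matrix has zero diagonal and operator norm at most $C\gamma$. Apply (A.6) with $f(s)=\xi_s([nu])\xi_s([nv])$, for which $\bar f\to u(1-v)$. This shows that the conditional variance of $Y_\sigma$ tends to $v_0$ in probability.

Such a quadratic form is asymptotically normal when its variance converges and its operator norm tends to zero (de Jong, 1987). Hence $\mathsf E[e^{-\mathrm iY_\sigma}\mid y]\to e^{-v_0/2}$ in probability. By Step 4,

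$$e^{-v_0}+o(1)=\mathsf Ee^{\mathrm i(Y-Y_\sigma)}=e^{-v_0/2}\,\mathsf Ee^{\mathrm iY}+o(1).$$

So the finite-dimensional limits of $Q([nu])$ are centered Gaussian, with covariance $2u^2(1-v)^2$.

For tightness, fix $\eta>0$. Choose $t,t'$, as functions of the data, to maximize $|Q(t)-Q(t')|$ subject to $|t-t'|\le\eta n$. Given the data, $X=Q_\sigma(t)-Q_\sigma(t')$ is centered, and $\mathsf EX^4\le81(\mathsf EX^2)^2$ by Bonami's inequality. By Hölder's inequality, each of the events $X\ge0$ and $X\le0$ then has conditional probability at least $1/324$. Thus, for every $\alpha>0$,

$$\mathsf P\Big(\max_{|t-t'|\le\eta n}|Q(t)-Q(t')|>\alpha\Big)\le324\,\mathsf P\Big(\max_{|t-t'|\le\eta n}|(Q-Q_\sigma)(t)-(Q-Q_\sigma)(t')|>\alpha\Big).$$

Tightness of $Q$ follows from Step 4, and (2.1) gives the limit $Z^\star$.

**Step 6: The permutation distribution.** Take any deterministic sequence of graphs with $\gamma\log^3n\to0$. Place each graph on $n$ i.i.d. uniform variables according to their ranks. This is a similarity graph, and Conditions 1–3 hold with $p_s=1$, $a=1$ and $b=0$. The sampling distribution of $Z$ is then the permutation distribution of the given graph, which therefore converges to the law of $Z^\star$.

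By passing to almost surely convergent subsequences, the same holds in probability for random graphs with $\gamma\log^3n\to0$ in probability. Finally, $\max_uZ^\star(u)$ has a continuous distribution function, because $Z^\star$ is a continuous Gaussian process with unit variance (Ylvisaker, 1968). The permutation distribution function of the scan therefore converges uniformly, in probability, and $\hat p_n$ is asymptotically uniform. ∎

#### A.1.1 Proof for Lemma A.1

All sums over $s$ are over $U$. We compare $\nu_s(i)$ with

$$\omega_s(i)=I_{T_i\ge s}\,p_s(x_i)/S_s(x_i),$$

which is the hazard of $T_i$ computed from $x_i$ alone. Put

$$\ell_s(i)=\big(\sqrt{\nu_s(i)}-\sqrt{\omega_s(i)}\big)^2,\qquad J=\sum_s\int\frac{p_s^2}{S_s}\,dP.$$

The main estimate is

$$\mathsf E\sum_{s,i}\ell_s(i)\le J\le2K.\tag{A.9}$$

We have $\sum_i\nu_s(i)=1$ and $\mathsf E\sum_i\omega_s(i)=\int S_s(p_s/S_s)\,dP=1$. Also, $(\sqrt\nu-\sqrt\omega)^2\le\nu\log(\nu/\omega)-\nu+\omega$. Let $i_s$ be the index with $T_{i_s}=s$. The left side of (A.9) is then at most $\mathsf E\sum_s\log\{\nu_s(i_s)/\omega_s(i_s)\}$.

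Let $q$ be the density of $x$ with respect to $P^{\otimes m}$. By the chain rule and Bayes' formula,

$$\prod_s\nu_s(i_s)=\frac{\prod_sp_s(y_s)}{m!\,q(x)}.$$

Each $x_i$ has marginal density $S_1/m$. Relative entropy is nonnegative, so $\mathsf E\log q(x)\ge\int S_1\log(S_1/m)\,dP$. These logarithms are integrable because $p_s\in L^2(P)$. Using $m\log m-\log m!\le m=\int S_1\,dP$, we obtain

$$\begin{aligned}\mathsf E\sum_{s,i}\ell_s(i)&\le\sum_s\int p_s\log S_s\,dP-\log m!-\mathsf E\log q(x)\\&\le\int\Big\{\sum_sp_s\log S_s-S_1\log S_1+S_1\Big\}dP\\&=\int\sum_s\int_{S_s-p_s}^{S_s}\log\frac{S_s}z\,dz\,dP.\end{aligned}$$

The inner integral equals $p_s+(S_s-p_s)\log(1-p_s/S_s)$, which is at most $p_s^2/S_s$. This proves the first inequality in (A.9).

For the second, fix $y$. If $S_s\ge m_s/2$, then $p_s^2/S_s\le2p_s^2/m_s$. If there are other indices, let $s^*$ be the first of them. Their total contribution is at most $\sum_{s\ge s^*}p_s=S_{s^*}\le m_{s^*}/2\le2\varphi_0$. Hence $J\le2K$.

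*The vectors $\nu_s$.* From $\nu\le2\omega+2\ell$ and $\nu\le1$ we get $\nu^2\le4\omega^2+4\ell$. Since $\mathsf E\sum_{s,i}\omega_s(i)^2=J$, it follows that $\mathsf E\sum_s\|\nu_s\|^2\le8J$.

*Points that are not regular.* If $y$ is not regular, then $\varphi_0(y)\ge\epsilon m/8$. Moreover, either $S_1\le3m/2$ or $S_1\le m+\sqrt{m\varphi_0}$. In both cases $S_1\le C\varphi_0$. So the expected number of such $x_i$ is at most $C\int\varphi_0\,dP$. For these points, $|e_i(t)|\le1$.

*Regular points.* Since $\bar F_s=\bar F_{s-1}(1-p_s/S_s)$ for $s\in U$, telescoping gives the Duhamel identity (see Gill and Johansen, 1990)

$$\frac{I_{T_i>t}}{\bar F_t(x_i)}=1-\sum_{s\le t}\frac{I_{T_i=s}-\omega_s(i)}{\bar F_s(x_i)}.$$

Compare this with (A.1). Since $\bar F_t\le\bar F_s$ for $s\le t$, we get $\max_t|e_i(t)|\le\sum_{s\le n_1}|\nu_s(i)-\omega_s(i)|$.

Now $|\nu-\omega|\le\ell+2\sqrt{\ell\omega}$, and $\sum_{s\le n_1}\omega_s(i)\le1/\bar F_{n_1}(x_i)\le6/\epsilon$. With $\bar\ell_i=\sum_{s\le n_1}\ell_s(i)$, this gives

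$$\max_te_i(t)^2\le C(\bar\ell_i^{\,2}+\bar\ell_i).$$

The variable $\ell_s(i)$ is $\mathcal F_{s-1}$-measurable and at most $\nu_s(i)+\omega_s(i)$. Also,

$$\mathsf E\Big[\sum_{s'\ge s}\nu_{s'}(i)\,\Big|\,\mathcal F_{s-1}\Big]=\mathsf P(T_i\ge s\mid\mathcal F_{s-1})\le1.\tag{A.10}$$

Expanding the square therefore gives $\mathsf E[\bar\ell_i^{\,2}\mid\mathcal F_0]\le2(1+6/\epsilon)\,\mathsf E[\bar\ell_i\mid\mathcal F_0]$ for regular $x_i$. Together with (A.9), this completes the proof of the first assertion.

For the second assertion, a regular $y$ satisfies $|\bar F_t-m_{t+1}/m|\le2\sqrt{m\varphi}/S_1$ and $S_1\ge m/2$. The regular points thus contribute at most $8\int\varphi\,dP$. Each of the other points contributes at most one, and $\varphi_0\le\varphi$. ∎

#### A.1.2 Proof for Lemma A.2

Put $\Lambda_i=\sum_s\nu_s(i)$. The martingale $v^TM$ has increments bounded by $C\|v\|$, and its predictable variation is at most $C\sum_iv_i^2\Lambda_i$. Since $\mathsf E[\Lambda_i\mid\mathcal F_0]=1$, Doob's inequality gives (i).

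Iterating (A.10) gives $\mathsf E\Lambda_i^j\le j!$ for all $j$, so $\mathsf Ee^{\Lambda_i/2}\le2$. Thus $\max_i\Lambda_i\le4\log n$ with probability at least $1-2/n$.

Freedman's (1975) inequality states that a martingale with increments bounded by $R$ exceeds $z$, while its predictable variation is at most $v_0$, with probability at most $\exp\{-z^2/(2v_0+2Rz)\}$. Take $R=C\|v\|$ and $v_0=C\|v\|^2\log n$, and let $z$ be a large multiple of $\|v\|\log n$. The probability is then at most $n^{-3}$. A union bound over the vectors and their negatives gives (ii). ∎

#### A.1.3 Proof for Lemma A.3

Count time backward from $n$. An initial segment of length at most $2^j$ is a disjoint union of dyadic intervals, with at most one of each length $2^l$, $l\le j$. For each $l$, bound the square of the relevant sum by the sum of the squares over all $2^{j-l}$ such intervals. By Minkowski's inequality, the largest absolute partial sum of $I_{s\in U}\zeta_s$ over these segments has $L^2(\mathsf P\otimes P)$ norm at most

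$$\sum_{l\le j}\{2^{j-l}(a2^l+b2^{2Hl})\}^{1/2}\le(j+1)\sqrt{a2^j}+C\sqrt b\,2^{Hj}.$$

Here we used $H>1/2$. Square this bound, divide by $2^{j-1}$, and sum over $j\le\lceil\log_2n\rceil$. This proves the claim with $n-s+1$ in place of $m_s$. The lemma follows from (A.3). ∎

### A.2 Proof of Theorem 5.1

In this proof, put $\kappa=n\delta^2$ and $\lambda=\sqrt{nk}\,\delta^2$, so that $\lambda\to\infty$. The degrees lie between $k$ and $Ck$, by the standard covering of $\mathbb R^d$ with cones (Stone, 1977). Hence (2.2) gives $\gamma\le C\sqrt{k/n}$ and $\gamma\kappa\le C\lambda$. The assumptions also imply $a\log^3n=o(\kappa)$ and $\gamma\log^3n\to0$. By Step 6 above, it suffices to show that $Q(t)\to\infty$ in probability.

**Step 1: Most edges are short.** By conditional independence and $\|g_l\|_P=o_P(1)$, we have $n^{-1}\sum_sh(y_s)\to\int h\,dP$ in probability for each bounded $h$.

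Given $\eta>0$, partition a ball of $P$-measure at least $1-\eta$ into $J_\eta$ sets of diameter at most $\eta$. A point in a set that contains more than $k$ observations has its $k$ nearest neighbors within distance $\eta$. For the MST, the number of edges longer than $\eta$ is less than the number of components of the graph that joins all pairs within distance $\eta$. In both cases, at most $k(\eta n+J_\eta k+o_P(n))$ edges are longer than $\eta$. Since $k=o(n)$ and $\eta$ is arbitrary, every bounded Lipschitz $h$ satisfies

$$\sum_{(i,j)\in G}\{h(y_i)-h(y_j)\}^2=o_P(nk).\tag{A.11}$$

Let $f=u(1-u)(g_1-g_2)/\delta$. Take a sequence of bounded Lipschitz functions of mean zero that is dense in the mean-zero subspace of $L^2(P)$. Let $h$ be the one closest to $f$ among the first $j_n$ of them. By tightness, $\|h-f\|_P=o_P(1)$ whenever $j_n\to\infty$. Let $j_n$ grow so slowly that (A.11) holds for this $h$, and

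$$\delta\|h\|_\infty\to0,\qquad\frac1n\sum_sh(y_s)=o_P(1),\qquad\frac1n\sum_sh(y_s)^2=\|f\|_P^2+o_P(1).\tag{A.12}$$

**Step 2: The error in (A.1) is small.** Permute the times uniformly at random within $\{1,\dots,t\}$ and within $\{t+1,\dots,n\}$, and include these permutations in $W$. This changes neither $Q(t)$ nor $g_1$ and $g_2$.

Write $p_s=1+g_l+\zeta_s$ on the $l$th segment. Then $\mathsf E\|\zeta_s\|_P^2\le a$. Because the sampling is without replacement, $\mathsf E\int\zeta_s\zeta_{s'}\,dP\le0$ for $s\ne s'$.

Split the sequence as in Appendix A.1. By Lemma A.3 with $b=0$, the maximum $\varphi_\zeta$ that appears in that lemma satisfies $\int\varphi_\zeta\,dP=O_P(a\log^3n)=o_P(\kappa)$.

Put $g=\max(|g_1|,|g_2|)$. Where $g\le1/4$, we have $\varphi_0\le4\varphi_\zeta$. Elsewhere, $\varphi_0\le2ng^2+2\varphi_\zeta$. Compact subsets of $L^2(P)$ have uniformly integrable squares, and $\delta\to0$. So $\int g^2I_{g>1/4}\,dP=o_P(\delta^2)$. With (A.3), this gives $K=o_P(\kappa)$ in both halves.

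**Step 3: The main term.** In either half, let $m''=m_{t+1}$ and $m'=m-m''$. Let $E_1$ and $E_2$ be the sums of $\zeta_s$ over the parts of this half in the two segments. Then $\|E_l\|_P=O_P(\sqrt{an})=o_P(n\delta)$, and

$$1-\bar F_t-\frac{m'}m=\frac m{S_1}\cdot\frac{m'm''(g_1-g_2)+m''E_1-m'E_2}{m^2}.$$

The last fraction is $\delta h+o_P(\delta)$ in $L^2(P)$. Also, $\|S_1/m-1\|_P=O_P(\delta)$ and $m'/m-t/n=o_P(\delta)$. On the regular set, $1/2\le S_1/m\le3/2$. Using $\delta\|h\|_\infty\to0$, we conclude that

$$\int_{\rm regular}(1-\bar F_t-t/n-\delta h)^2S_1\,dP=o_P(\kappa).$$

By (A.1), Lemma A.1 and Step 2, in either half,

$$\xi_i(t)=\delta h(x_i)+\bar F_t(x_i)M_i(t)+r_i',\qquad\|r'\|^2=o_P(\kappa).$$

Moreover, $\sum_i\delta^2h(x_i)^2=O_P(\kappa)$. Insert these expansions into (A.2). By Lemma A.2(i), the term with two martingale factors is $O_P(1)$, and the terms with one are $O_P(\gamma\sqrt\kappa)$. The other terms that involve $r'$ are $o_P(\lambda)$. Since $Q_\sigma(t)=O_P(1)$,

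$$Q(t)=4\delta^2\sum_{i,j}D_{ij}h(x_i^U)h(x_j^V)+o_P(\lambda)=\delta^2\sum_{s,s'}A_{ss'}h(y_s)h(y_{s'})+o_P(\lambda).$$

The second equality holds because the two main terms differ by a quadratic form in the signs. Its conditional second moment is at most $2\delta^4\|h\|_\infty^4$.

Let $v$ be the vector $(h(y_s))_s$ minus its average. The rows of $\tilde A$ sum to zero, so (A.11) and (A.12) give

$$\begin{aligned}\sum_{s,s'}\tilde A_{ss'}h(y_s)h(y_{s'})&=\sum_sd_sv_s^2-\sum_{(i,j)\in G}(v_i-v_j)^2+O(k/n)\|v\|^2\\&\ge nk\{\|f\|_P^2-o_P(1)\}.\end{aligned}$$

Since $\|\tilde A\|_F$ is of order $\sqrt{nk}$, we obtain $Q(t)\ge\lambda\{c\|f\|_P^2-o_P(1)\}$. This tends to infinity in probability. ∎

### A.3 Proof of Theorem 5.2

Fractional Gaussian noise has positive autocovariances $\rho_j\sim H(2H-1)j^{2H-2}$. Its spectral density satisfies $f_H(\omega)\ge c|\omega|^{1-2H}$ on $[-\pi,\pi]$ (Beran, 1994, Chapter 2). So the decomposition $X_s=W_s+\sqrt\theta\,\varepsilon_s$ holds for a fixed $\theta\in(0,1)$, and the retained observations inherit it.

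**Part 1.** Proposition 3.1 gives Condition 2 with $a=O(1)$ and $b=O(L^{2H-2})$. By (2.2),

$$\gamma\kappa\le C\sqrt{k/n}\,\log^3n+C\sqrt{nk}\,N^{2H-2}\to0.$$

So Theorem 4.1 applies.

**Parts 2 and 3.** We check the assumptions of Theorem 5.1 with $t=[\tau/L]$. Take $\delta=N^{H-1}$ in part 2 and $\delta=\|\mu\|$ in part 3. In both cases $nk\delta^4\to\infty$, and hence $n\delta^2\to\infty$. In part 3, we also have $N^{H-1}=o(\delta)$.

Let $\mu_1=0$ and $\mu_2=\mu$. Take $s,s'$ in the $l$th segment, and let $\varrho\in[0,1-\theta]$ be the covariance between matching coordinates of $W_{sL}$ and $W_{s'L}$. The Gaussian integral that gave (3.1) now gives

$$\mathsf E\int p_sp_{s'}\,dP=(1-\varrho)^{-d}e^{\|\mu_l\|^2/(1-\varrho)}=1+d\varrho+\|\mu_l\|^2+O(\varrho^2+\|\mu\|^4).$$

In particular, we may take $a=O(1)$.

The orthogonal projection of $p_s$ onto the affine functions in $L^2(P)$ is $1+(W_{sL}+\mu_l)^Ty$. It accounts exactly for the first three terms on the right. Let $\bar W_l$ be the average of $W_{sL}$ over the $l$th segment. Separating the pairs with $|s-s'|\le j$, we get, for every fixed $j\ge1$,

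$$\mathsf E\|g_l-(\bar W_l+\mu_l)^Ty\|_P^2\le C\big(j/n+j^{2H-2}N^{2H-2}+\|\mu\|^4\big).$$

Since $j$ is arbitrary, $g_l(y)=(\bar W_l+\mu_l)^Ty+o_P(\delta)$ in $L^2(P)$. Also, $\bar W_l=O_P(n^{-1/2}+N^{H-1})$. So $g_1/\delta$ and $g_2/\delta$ are tight.

In part 3, it follows that $\|g_1-g_2\|_P/\delta\to1$ in probability. In part 2, the coordinates of $(\bar W_1-\bar W_2)/\delta$ are centered Gaussian. By a Riemann sum, their variance tends to

$$H(2H-1)\int_0^1\!\!\int_0^1\psi(v)\psi(v')|v-v'|^{2H-2}\,dv\,dv',\qquad\psi=\frac{I_{[0,u]}}u-\frac{I_{(u,1]}}{1-u}.$$

This is the variance of a nontrivial combination of two increments of fractional Brownian motion, so it is positive. In both parts $\delta/\|g_1-g_2\|_P=O_P(1)$, and Theorem 5.1 applies.

**Part 4.** Let $\Sigma$ be the covariance matrix of one coordinate of $X_1,\dots,X_N$, and let $v=(I_{s>\tau})_{s\le N}$. The Kullback–Leibler divergence between the laws with and without the shift is $\|\mu\|^2v^T\Sigma^{-1}v/2$.

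The function $\hat v(\omega)=\sum_sv_se^{\mathrm is\omega}$ satisfies $|\hat v(\omega)|\le\min(N,\pi/|\omega|)$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$v^T\Sigma^{-1}v=\sup_{z\ne0}\frac{(z^Tv)^2}{z^T\Sigma z}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat v|^2}{f_H}\,d\omega\le C\int_0^\pi\min(N^2,\omega^{-2})\,\omega^{2H-1}d\omega\le CN^{2-2H}.$$

So the divergence tends to zero when $\|\mu\|=o(N^{H-1})$. Pinsker's inequality completes the proof. ∎
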